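\documentclass[preprint,authoryear,12pt]{elsarticle}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{remark}[thm]{Remark}
\newtheorem{lem}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\hp}{\widehat{p}_n}
\newcommand{\hk}{\widehat{\kappa}}
\newcommand{\tk}{\widetilde{\kappa}}
\newcommand{\td}{\widetilde{\delta}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\vol}{\operatorname{vol}}

\begin{document}

\begin{frontmatter}

\title{Limit behaviour of the maximum likelihood estimator of a bounded offspring distribution in controlled branching processes with incomplete data}
\author{Claude}
\date{Autonomous unpublished manuscript}

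\begin{abstract}
The maximum likelihood estimator of the offspring distribution of a controlled branching process is studied when only the numbers of individuals and of progenitors in each generation are recorded. The offspring distribution is assumed to be aperiodic, with a known bound $d$ on the family size. Firstly, for every control mechanism and every $j\le d$, the estimator of the $j$-th cumulant is proved to be strongly consistent on the paths along which $\sum_l\phi_l^{2-j}$ diverges, where the $\phi_l$ are the non-zero progenitor counts. This condition cannot be weakened by using another estimator. Under a mild growth condition, and for distributions with enough atoms, exact laws of the iterated logarithm and a normal limit for the variance are obtained. Secondly, supercritical processes with an additive control of finite variance are considered, a class that contains the Bienaym\'e--Galton--Watson process. On survival, the estimator is proved to converge almost surely to a random distribution. This limit has the true mean and variance, but is almost surely different from the true distribution if the latter has at least four atoms.
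\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

A controlled branching process (CBP) describes a population in which a possibly random mechanism decides how many progenitors each generation has. The progenitors then reproduce independently with a common offspring distribution. The model with random control goes back to \cite{Yanev}, and covers immigration, emigration, harvesting and predation.

The sizes of individual families are seldom recorded. For this reason \cite{GMP} proposed to estimate the offspring distribution by maximum likelihood from the totals of each generation, and gave expectation-maximization (EM) algorithms for the computation. They proved consistency and asymptotic normality when the family tree is observed. For the estimators based on totals, they examined consistency only by simulation.

There are known limits to what totals can reveal. \cite{Lockhart} showed that the generation sizes of a supercritical Bienaym\'e--Galton--Watson process determine essentially only the offspring mean, variance and lattice. \cite{BHK} extended this to supercritical CBPs and constructed consistent moment estimators. They also observed numerically, in a Bienaym\'e--Galton--Watson example, that maximum likelihood recovers the mean and the variance although it fails for the individual probabilities. For that process, the maximum likelihood estimator (MLE) of the mean is explicit (see \cite{KL}), and that of the variance is treated in \citet[Chapter~3]{Guttorp}. For a random walk observed at deterministic spacings $k_l$, \cite{GS} proved that the third moment of a step can be estimated consistently if and only if $\sum_l k_l^{-1}=\infty$, and gave corresponding conditions for higher moments (see also \cite{GL}). These results do not say whether maximum likelihood extracts all the information available in a CBP, where the numbers of progenitors depend on the past. Nor do they say what the estimator does when it is inconsistent.

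The purpose of this paper is to answer these two questions for aperiodic offspring distributions with a known bound on the family size. Firstly, we prove that the MLE is consistent for exactly the cumulants allowed by the Guttorp--Siegel series, evaluated along the observed path. No assumption is made on the control. Under a mild growth condition, and if the offspring distribution has enough atoms, we also find the exact size of the errors. Secondly, we consider supercritical processes with an additive control of finite variance, which include those of \cite{GMP}. Here we prove that the MLE converges almost surely on survival, so that it appears to stabilize along every surviving trajectory. If the offspring distribution has four or more atoms, the limit is almost surely wrong.

Section \ref{sec:model} introduces the model and the notation. Section \ref{sec:general} contains the results for an arbitrary control, and Section \ref{sec:super} those for the supercritical case. In Section \ref{sec:example} they are applied to the example of \cite{GMP}, and Section \ref{sec:conclusions} comments on their scope. The proofs are collected in Appendices A--D.

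\section{The Probability Model}\label{sec:model}

Let $Z_0$ be a positive integer, and let
\[
Z_{n+1}=\sum_{i=1}^{\phi_n(Z_n)}X_{ni},\qquad n=0,1,\ldots
\]
The variables $X_{ni}$ are independent and identically distributed (i.i.d.) with distribution $p$. The non-negative integer valued processes $\{\phi_n(z)\}_{z\ge0}$, $n\geq 0$, are i.i.d.\ and independent of the $X_{ni}$. We abbreviate $\phi_l=\phi_l(Z_l)$ and set $\cF_l=\sigma(Z_0,\phi_0,\ldots,Z_l,\phi_l)$. Given $\cF_l$, the distribution of $Z_{l+1}$ is the convolution power $p^{*\phi_l}$.

Fix $d\ge2$, and let $\cP$ be the set of probability distributions on $\{0,\ldots,d\}$. A distribution is \emph{aperiodic} if the differences between its atoms have greatest common divisor one. Our working assumption is
\begin{equation}\label{eq:assumption}
p\in\cP\quad\text{and}\quad p\text{ is aperiodic.}
\end{equation}
The bound $d$ need not be attained. A distribution $q\in\cP$ is determined by its vector of cumulants $\kappa(q)=(\kappa_1(q),\ldots,\kappa_d(q))$. We write $\kappa_j=\kappa_j(p)$, $m=\kappa_1$ and $\sigma^2=\kappa_2$.

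The sample is $\{Z_0,\ldots,Z_n,\phi_0,\ldots,\phi_{n-1}\}$. The control law may be unknown, but it does not involve $p$. Hence the part of the likelihood that depends on the offspring distribution is
\[
\mathcal L_n(q)=\prod_{l=0}^{n-1}q^{*\phi_l}(Z_{l+1}),\qquad q\in\cP .
\]
Let $\hp$ be any measurable global maximizer of $\mathcal L_n$. Put $\hk_{j,n}=\kappa_j(\hp)$, $\widehat m_n=\hk_{1,n}$ and $\widehat\sigma_n^2=\hk_{2,n}$.

Generations without progenitors contribute a factor one to $\mathcal L_n$, and are omitted from all the sums below. For real $s\ge1$ and $n\le\infty$, define
\[
I_{s,n}=\sum_{l<n}\phi_l^{\,2-s}.
\]
Thus $I_{1,n}$ counts progenitors, $I_{2,n}$ counts generations, and $I_{s,n}$ is non-increasing in $s$. Let $\mathcal N=\{I_{2,\infty}=\infty\}$ be the event that infinitely many generations have progenitors, and let $\cD=\{Z_n\to\infty\}$.

\section{Maximum Likelihood Estimators under an Arbitrary Control}\label{sec:general}

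Our first result shows that the accuracy of the $j$-th estimated cumulant is governed by $I_{j,n}$ alone.

\begin{thm}\label{thm:consistency}
Consider a CBP verifying \eqref{eq:assumption}, with any control, and let $1\le j\le d$. Almost surely (a.s.) on $\{I_{j,\infty}=\infty\}$,
\[
\hk_{j,n}-\kappa_j=O\left(\sqrt{\frac{\log I_{j,n}}{I_{j,n}}}\right).
\]
In particular, $\widehat m_n\to m$ and $\widehat\sigma_n^2\to\sigma^2$ a.s.\ on $\mathcal N$, and $\hp\to p$ a.s.\ on $\{\sum_l\phi_l^{2-d}=\infty\}$.
\end{thm}

The proof is in Appendix B. So is that of the following converse, which adapts the arguments of \cite{Lockhart}, \cite{GS} and \cite{BHK} to our setting.

\begin{prop}\label{prop:converse}
Let $3\le j\le d$, and let $p,q\in\cP$ be aperiodic, with the same atoms and the same moments of order less than $j$. For any control, the laws of the infinite sample under $p$ and under $q$ are equivalent on $\{I_{j,\infty}<\infty\}$.
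\end{prop}

If $p$ has more than $j$ atoms, there is such a $q$ with $\kappa_j(q)\ne\kappa_j$. No estimator of the $j$-th cumulant can then be consistent under both $p$ and $q$ on a non-null part of $\{I_{j,\infty}<\infty\}$.

\begin{cor}\label{cor:critical}
Assume \eqref{eq:assumption}, and suppose that $mE[\phi_0(z)]\le z+c$ for some $c$ and all $z$. Then $\hk_{3,n}\to\kappa_3$ a.s.\ on $\cD$. If $d\le3$, then $\hp\to p$ a.s.\ on $\cD$.
\end{cor}

Indeed, $E[\phi_l]=O(l)$. By Fatou's lemma, $4^{-b}\sum_{2^b\le l<2^{b+1}}\phi_l$ is a.s.\ bounded along a subsequence of values of $b$. The Cauchy--Schwarz inequality, applied on these blocks, gives $I_{3,\infty}=\infty$ on $\cD$.

\begin{remark}
\begin{enumerate}
\item[(i)] Theorems \ref{thm:consistency} and \ref{thm:expansion} use only the conditional distribution of $Z_{l+1}$ given the past. They remain true if $\phi_l$ is chosen as a function of the whole history.
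\item[(ii)] In regression with an adaptive design, least squares is consistent if the smallest eigenvalue of the information matrix outgrows the logarithm of the largest, and it may fail otherwise (see \cite{LW}). The analogous condition here would be $\log I_{1,n}=o(I_{j,n})$. It fails for the variance under geometric growth, and for the third cumulant under linear growth. Theorem \ref{thm:consistency} needs no such condition.
\end{enumerate}
\end{remark}

\subsection{Exact asymptotic behaviour}

Let $H_j$ be the monic Hermite polynomials, so that $H_2(x)=x^2-1$ and $H_3(x)=x^3-3x$. Define
\[
\xi_l=\frac{Z_{l+1}-m\phi_l}{\sqrt{\phi_l}},\qquad
M_{j,n}=\sum_{l<n}\phi_l^{\,1-j/2}\big(H_j(\xi_l/\sigma)-E[H_j(\xi_l/\sigma)\mid\cF_l]\big).
\]
On $\mathcal N$, let $\nu=\max\{j\le d:I_{j,\infty}=\infty\}$. Let $\mathcal G$ be the part of $\mathcal N$ on which $\sum_l\phi_l^{-a}<\infty$ for some $a>0$. It contains every path on which $\phi_l$ grows at least as fast as a positive power of $l$.

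\begin{thm}\label{thm:expansion}
Consider a CBP verifying \eqref{eq:assumption}, with any control. Let $2\le j\le d$, and let $\mathcal G_j$ be the part of $\mathcal G$ on which $j\le\nu$ and $p$ has more than $\nu$ atoms.
\begin{enumerate}
\item[(i)] A.s.\ on $\mathcal G_j$, there is $\eta>0$ such that
\[
\hk_{j,n}-\kappa_j=\sigma^j\,\frac{M_{j,n}}{I_{j,n}}+O\big(I_{j,n}^{-1/2-\eta}\big).
\]
\item[(ii)] A.s.\ on $\mathcal G_j$, for either sign,
\[
\limsup_{n\to\infty}\ \pm\sqrt{\frac{I_{j,n}}{2\log\log I_{j,n}}}\,(\hk_{j,n}-\kappa_j)=\sigma^j\sqrt{j!}\,.
\]
\item[(iii)] Suppose that $I_{j,n}/b_n\to1$ a.s.\ on an event $\mathcal E\subseteq\mathcal G_j$ of positive probability, for some constants $b_n$. Then, under $P[\,\cdot\mid\mathcal E]$,
\[
I_{j,n}^{1/2}(\hk_{j,n}-\kappa_j)\xrightarrow{d}N(0,j!\,\sigma^{2j}).
\]
\end{enumerate}
\end{thm}

The proof is in Appendix C.

\begin{remark}
For $j=2$, the hypothesis of (iii) holds on $\mathcal G_2\cap\cD$ with $b_n=n$. Hence $\sqrt n(\widehat\sigma_n^2-\sigma^2)$ has the limit $N(0,2\sigma^4)$ that \cite{Heyde} and \cite{Dion} found for moment estimators in the Bienaym\'e--Galton--Watson process.
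\end{remark}

\section{Maximum Likelihood Estimators in the Supercritical Case}\label{sec:super}

We now assume that the control is \emph{additive} and the process is supercritical:
\begin{equation}\label{eq:additive}
\begin{split}
&\phi_0(z)\text{ is distributed as a sum of $z$ i.i.d.\ variables with mean $\mu$}\\
&\text{and finite variance, and }\tau=m\mu>1.
\end{split}
\end{equation}
The power series controls of \cite{GMP} are additive, and so is $\phi_0(z)=z$. Under \eqref{eq:additive}, $\{\phi_l\}$ is itself a Bienaym\'e--Galton--Watson process with finite variance. Therefore $\phi_l\tau^{-l}$ has a finite positive limit a.s.\ on $\cD$ (see \cite{AN}), and $\nu=2$. Let
\[
F=\{q\in\cP:\kappa_1(q)=m,\ \kappa_2(q)=\sigma^2\}.
\]

\begin{thm}\label{thm:limit}
Consider a CBP verifying \eqref{eq:assumption} and \eqref{eq:additive}, with $d\ge3$.
\begin{enumerate}
\item[(i)] A.s.\ on $\cD$, the limit $\Lambda(q)=\lim_n\log(\mathcal L_n(q)/\mathcal L_n(p))\in[-\infty,\infty)$ exists for all $q\in F$, it has a unique maximizer $p_\infty$ in $F$, and $\hp\to p_\infty$.
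\item[(ii)] For every $q\in F$ with at least four atoms, $P[p_\infty=q\mid\cD]=0$. In particular, if $p$ has at least four atoms, then $p_\infty\ne p$ a.s.\ on $\cD$.
\item[(iii)] The third moment has a unique minimizer $q^-$ and a unique maximizer $q^+$ in $F$, each with at most three atoms. If all the elements of $F$ are aperiodic, then, as $Z_0\to\infty$, the law of $p_\infty$ given $\cD$ converges weakly to the law that puts mass $1/2$ on $q^-$ and mass $1/2$ on $q^+$.
\end{enumerate}
\end{thm}

The proof is in Appendix D.

\begin{remark}
Under the hypothesis of (iii), a large initial population does not bring the estimate closer to $p$. It drives the estimate to one of two distributions that depend on $p$ only through $m$ and $\sigma^2$. Also, if $d=3$ and $p$ has four atoms, the same estimator is strongly consistent on $\cD$ for the processes of Corollary \ref{cor:critical}, and a.s.\ inconsistent on $\cD$ under \eqref{eq:additive}.
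\end{remark}

\section{Example}\label{sec:example}

\cite{GMP} took $d=3$, $p\approx(0.1084,0.2709,0.3386,0.2822)$, and a binomial control with $\mu=0.6$, so that $\tau\approx1.0767$. By Theorems \ref{thm:consistency} and \ref{thm:expansion}, the MLE of the variance is consistent and asymptotically normal on $\cD$. The set $F$ is a segment through $p$ in the direction $(-1,3,-3,1)$. By Theorem \ref{thm:limit}, each of the four estimated probabilities therefore converges a.s.\ on $\cD$ to a wrong value. The endpoints of $F$ are
\[
q^-\approx(0.20,\ 0,\ 0.61,\ 0.19),\qquad q^+\approx(0,\ 0.60,\ 0.01,\ 0.39).
\]
All the elements of $F$ are aperiodic, so Theorem \ref{thm:limit}(iii) applies. For the thirty generations simulated in that paper, $I_{3,30}\approx5.65$. If the number of progenitors went on growing at rate $\tau$, all later generations together would add only about $0.12$.

The second sample considered in that paper consists of the generation sizes alone. With a binomial control, these form a Bienaym\'e--Galton--Watson process whose offspring distribution is $\bar p_k=\mu p_k+(1-\mu)\mathbf 1_{\{k=0\}}$. As $(\mu,p)$ ranges over $(0,1]\times\cP$, the distribution $\bar p$ ranges over $\cP$. Our theorems thus apply to the MLE of $\bar p$, with $\phi_l=Z_l$. The pair $(\mu,p)$ itself is not identifiable, because every $\mu\in[1-\bar p_0,1]$ is compatible with $\bar p$.

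\section{Concluding Remarks}\label{sec:conclusions}

For a bounded aperiodic offspring distribution, maximum likelihood based on the numbers of individuals and progenitors recovers the $j$-th cumulant whenever $\sum_l\phi_l^{2-j}$ diverges, whatever the control. Under \eqref{eq:additive}, the estimates of the remaining cumulants converge too. Stabilization of the estimates along a trajectory is therefore not evidence of consistency.

The results concern global maximizers of the likelihood, and do not assert that a given EM run finds one. Periodic and unbounded offspring distributions are not covered. When $\nu<d$, convergence of the whole vector $\hp$ has been proved only under \eqref{eq:additive}.

\section*{Appendix A. Auxiliary results}

Delete the generations without progenitors and renumber the others. Outside $\mathcal N$, complete the sequence with independent artificial generations that have one progenitor each. This preserves the conditional distributions. We may thus assume that $k_l=\phi_l\ge1$ for all $l$. We drop the index $n$ from $I_{s,n}$ and $M_{j,n}$, so that $I_2=n$. Write
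\begin{gather*}
\delta_j=\hk_{j,n}-\kappa_j,\qquad u_l=\xi_l-\sqrt{k_l}\,\delta_1,\\
\lambda_l(q)=\log\frac{q^{*k_l}(Z_{l+1})}{p^{*k_l}(Z_{l+1})},\qquad L_n(q)=\sum_{l<n}\lambda_l(q).
\end{gather*}
The distance of $q$ from periodicity is measured by
\[
\alpha(q)=\min\{q(\Z\setminus(a+b\Z)):a\in\Z,\ 2\le b\le d\},
\]
which is positive exactly when $q$ is aperiodic.

Throughout, $K\geq 2$ is a power of two, and $J=\{l<n:k_l>K\}$. A prime, as in $I_s'$ or $M_j'$, restricts a sum to $J$. Given an integer $s_0>d$, we call $(n,K)$ \emph{admissible} if $I'_{s_0}\le1$. Positive constants $c$, $C$, and those implied by $O(\cdot)$, may change from line to line. In pathwise statements they may depend on the path, but not on $n$, $l$ or $K$.

By Hoeffding's lemma, $E[e^{t\xi_l}\mid\cF_l]\le e^{t^2d^2/8}$, so each conditional moment of $\xi_l$ is bounded. We also use the following case of the error bound of \cite{Hoffman}. If $T$ is a linear map, there is $C$ such that, for all $q,q_1\in\cP$, some $q'\in\cP$ satisfies
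\begin{equation}\label{eq:hoffman}
Tq'=Tq_1\quad\text{and}\quad|q'-q|\le C|Tq_1-Tq|.
\end{equation}

Every vector $\tk\in\mathbb C^d$ is the cumulant vector of a unique complex measure of mass one on $\{0,\ldots,d\}$. This measure and its cumulants $\tk_i$, $i>d$, are polynomials in $\tk$. We write $\partial_r=\partial/\partial\tk_r$. Let $\gamma$ be the $N(0,\tk_2)$ density, and define polynomials $Q_w$, $R_w$ in $u$ by the formal Edgeworth series
\begin{equation}\label{eq:formal}
\begin{split}
f(u)&=\exp\Big(\sum_{i\ge3}\zeta^{i-2}\frac{\tk_i}{i!}\Big(-\frac{d}{du}\Big)^i\Big)\gamma(u)\\
&=\gamma(u)\sum_{w\ge0}\zeta^wQ_w(u;\tk)=\gamma(u)\exp\Big(\sum_{w\ge1}\zeta^wR_w(u;\tk)\Big).
\end{split}
\end{equation}
The polynomial $R_{j-2}$ involves only $\tk_2,\ldots,\tk_j$, and $\tk_j$ enters it only through the term
\begin{equation}\label{eq:top}
\frac{\tk_j}{j!\,\tk_2^{j/2}}H_j\big(u/\sqrt{\tk_2}\big).
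\end{equation}
For a fixed order $W$, put $\Psi_k(u;\tk)=\sum_{w=1}^Wk^{-w/2}R_w(u;\tk)$.

\begin{lem}\label{lem:edgeworth}
Fix $W$, $B$ and $c_0>0$. Let $q\in\cP$, $\tk=\kappa(q)$, $z\in\Z$ and $u=(z-k\tk_1)/\sqrt k$. For large $k$, uniformly under the conditions $\tk_2\ge c_0$, $\alpha(q)\ge k^{-1/2}$ and $|u|\le B\sqrt{\log k}$,
\[
\log q^{*k}(z)=-\frac12\log(2\pi k\tk_2)-\frac{u^2}{2\tk_2}+\Psi_k(u;\tk)+O\big(k^{-(W+1)/2}(1+|u|)^C\big).
\]
If also $\alpha(q)\ge c_0$, the derivatives $\partial_2,\ldots,\partial_d$ of the remainder satisfy the same bound.
\end{lem}

\begin{proof}
Let $\varphi$ be the characteristic function of $q$. For some fixed $t_0>0$, the function $\log\varphi$ is analytic and bounded in the disc $|t|\le2t_0$, and $|\varphi(t)|\le e^{-ct^2}$ on $[-t_0,t_0]$.

Let $a$ be a mode of $q$. The integers $i-a$ with $q_i\ge\alpha(q)/(d+1)$ have greatest common divisor one, by the definition of $\alpha(q)$. Hence, for $t_0\le|t|\le\pi$,
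\[
1-|\varphi(t)|^2\ge\sum_iq_aq_i\big(1-\cos((i-a)t)\big)\ge c\,\alpha(q),
\]
and so $|\varphi(t)|^k\le e^{-c\sqrt k}$. Fourier inversion and Taylor expansion of $\log\varphi$, as in \citet[Chapter~VII]{Petrov}, now give, uniformly and for any $W'$,
\[
\sqrt k\,q^{*k}(z)=\gamma(u)\sum_{w\le W'}k^{-w/2}Q_w(u;\tk)+O(k^{-(W'+1)/2}).
\]
In our range, $|\gamma(u)|\ge ck^{-CB^2}$. Take $W'$ large, divide by $\gamma(u)$, and expand the logarithm.

If $\alpha(q)\ge c_0$, the bounds on $\varphi$ persist when $(\tk_2,\ldots,\tk_d)$ moves in a complex polydisc of small fixed radius. So does the expansion, and Cauchy's estimate gives the last assertion.
\end{proof}

\begin{lem}\label{lem:martingale}
The following statements hold a.s.
\begin{enumerate}
\item[(i)] $\widehat m_n=I_1^{-1}\sum_{l<n}Z_{l+1}$, and $I_1\delta_1^2\le C\log(2+n)$.
\item[(ii)] Fix a real $s$ and an integer $a\ge1$, and put $v=\sum_{l\in J}k_l^{2s}$. For all $n$ and $K$,
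\[
\Big|\sum_{l\in J}k_l^s\big(\xi_l^a-E[\xi_l^a\mid\cF_l]\big)\Big|\le C\sqrt{(1+v)\log(K+v)}.
\]
\item[(iii)] If $K$ is large and $(n,K)$ is admissible, then $|\xi_l|+|u_l|\le C\sqrt{\log k_l}$ for all $l\in J$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Replacing $q_i$ by $q_ie^{ti}/\sum_bq_be^{tb}$ adds $t\sum_lZ_{l+1}-I_1\log\sum_bq_be^{tb}$ to the log-likelihood. At $q=\hp$, the derivative at $t=0$ vanishes, and this gives $\widehat m_n$ (compare \cite{KL}).

Put $Y_n=\sqrt{I_1}\,\delta_1/d$. Then $Y_{n+1}=\sqrt{1-t}\,Y_n+\sqrt t\,\xi_n/d$, where $t=k_n/I_{1,n+1}$ is $\cF_n$-measurable. For a standard normal $N$ we have $e^{y^2/4}=E[e^{yN/\sqrt2}]$. Hoeffding's lemma therefore gives
\begin{align*}
E[e^{Y_{n+1}^2/4}\mid\cF_n]&\le(1-t/2)^{-1/2}\exp\Big(\frac{(1-t)Y_n^2}{4(1-t/2)}\Big)\\
&\le\exp\Big(\frac{Y_n^2}4+\frac{t(4-Y_n^2)}8\Big)\le e^{Y_n^2/4}+e^{3/2}.
\end{align*}
So $E[e^{Y_n^2/4}]=O(n)$, and the Borel--Cantelli lemma applies.

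(ii) Let $K=2^b$, and stop the martingale just before $v$ exceeds $2^i$. By the Burkholder--Rosenthal and Doob inequalities (see \citet[Chapter~2]{HH}), the eighth moment of its supremum is $O(2^{4i})$. The supremum is thus finite, and exceeds $\sqrt{2^i(b+i)}$ with probability $O((b+i)^{-4})$. These probabilities are summable over $(b,i)$.

(iii) We have $P[|\xi_l|>d\sqrt{s_0\log k_l}\mid\cF_l]\le2k_l^{-2s_0}$. The expected number of such $l$ with $k_l>K$ and $(l+1,K)$ admissible is at most $2/K$, which is summable over $K$. This proves the bound for $\xi_l$. Since $\log(2+x)/x$ decreases and $k_l\le I_1$, part (i) gives $k_l\delta_1^2\le C\log(2+k_l)$.
\end{proof}

From now until the end of Appendix C, take $W=2s_0$. For $\tk$ with $\tk_1=\widehat m_n$, put $\Psi(\tk)=\sum_{l\in J}\Psi_{k_l}(u_l;\tk)$. Suppose that $K$ is large, that $(n,K)$ is admissible, and that $q\in\cP$ has mean $\widehat m_n$, variance at least $c_0$, and $\alpha(q)\ge K^{-1/2}$. The two lemmas then give
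\begin{equation}\label{eq:large}
\sum_{l\in J}\log q^{*k_l}(Z_{l+1})=-\frac12\sum_{l\in J}\Big(\log(2\pi k_l\kappa_2(q))+\frac{u_l^2}{\kappa_2(q)}\Big)+\Psi(\kappa(q))+O(1).
\end{equation}

The next lemma separates the cumulants from one another. The scores of different cumulants are orthogonal up to a factor $k_l^{-1/2}$. H\"older's inequality turns this factor into a power saving, which absorbs the logarithms.

\begin{lem}\label{lem:score}
There is $\eta>0$, depending only on $s_0$, for which the following holds a.s. Let $(n,K)$ be admissible, $V_s=2+I_s'$ and $2\le r\le d$. Let $\tk$ range over a compact subset of $\{\tk\in\R^d:\tk_2>0\}$, with $\tk_1=\widehat m_n$, and put $\td_i=\tk_i-\kappa_i$. Suppose that
\begin{equation}\label{eq:H}
V_i\td_i^{\,2}\le C\log V_i
\end{equation}
for all $i\le d$, except possibly for indices with $3\le i\le r$ and $I'_{i+1/2}\le1$. Then
\[
\partial_r\Psi(\tk)=\mathbf 1_{\{r\ge3\}}\Big(\frac{M_r'}{r!\,\sigma^r}-\frac{I_r'\td_r}{r!\,\tk_2^{\,r}}\Big)+O\big(V_r^{1/2-\eta}\sqrt{\log K}\big).
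\]
\end{lem}

\begin{proof}
By H\"older's inequality, $V_s$ is log-convex in $s$. It is also non-increasing, and $V_{s_0}\le3$. With $\theta=1/(2s_0)$, it follows that
\begin{equation}\label{eq:saving}
V_{s+1/2}\le3V_s^{1-\theta}\quad(s\ge1),\qquad V_{(i+r+1)/2}\le3(V_iV_r)^{(1-\theta)/2}.
\end{equation}
Take $\eta=\theta/4$. By \eqref{eq:top},
\[
\partial_r\Psi_k=k^{1-r/2}(P_0+k^{-1/2}P_1),\qquad P_0(u)=\mathbf 1_{\{r\ge3\}}\frac{H_r(u/\sqrt{\tk_2})}{r!\,\tk_2^{\,r/2}},
\]
where $P_1$ is a polynomial with bounded degree and coefficients. Substitute $u_l=\xi_l-\sqrt{k_l}\,\td_1$, and split each power of $\xi_l$ into its conditional mean and a martingale difference. This splitting is algebraic, so it is valid for all $\tk$ simultaneously.

\emph{Conditional means.} Let $\widetilde E$ be the expectation on polynomials under which $u$ has cumulants $0,\tk_2,k^{-1/2}\tk_3,k^{-1}\tk_4,\ldots$ It is given by termwise integration against \eqref{eq:formal}, with $\zeta=k^{-1/2}$. As formal series, $\int f\,\partial_r\log f=\partial_r\int f=0$. Moreover, $\widetilde E[\partial_r\log\gamma]=0$. Hence $\widetilde E[\partial_r\Psi_k]=O(k^{-(W+1)/2})$, and these terms sum to $O(1)$ over $J$.

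The true conditional cumulants of $u$ differ from those above by $-e_i$, where $e_i=k^{1-i/2}\td_i$. Each $e_i$ with $i>d$ is $O(\max_{b\le d}|e_b|)$. The expectation of a polynomial $P$ is a polynomial in the cumulants, and its derivative with respect to the $i$-th cumulant is the expectation of $P^{(i)}/i!$. By the orthogonality of the Hermite polynomials,
\[
\widetilde E[P_0^{(i)}]=\mathbf 1_{\{i=r\ge3\}}\tk_2^{-r}+O(k^{-1/2}).
\]
Taylor's formula shows that the true mean of $P_0+k^{-1/2}P_1$, minus its mean under $\widetilde E$, equals
\[
-\mathbf 1_{\{r\ge3\}}\frac{e_r}{r!\,\tk_2^{\,r}}+O\Big(\sum_{i\le d}\big(k^{-1/2}|e_i|+\mathbf 1_{\{r\ge3\}}e_i^2\big)(1+|e_i|)^C\Big).
\]
Here $e_1^2\le C\log V_1$, and the other $e_i$ are bounded. Multiply by $k^{1-r/2}$ and sum over $J$. The first term gives the drift in the statement. The error is at most
\[
C\sum_{i\le d}\big(|\td_i|V_{(i+r+1)/2}+\td_i^{\,2}V_{i+1/2}\big)\ell_i,
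\]
where $\ell_1=(1+\log V_1)^C$ and $\ell_i=1$ for $i\ge2$. An exceptional index contributes $O(1)$, because $(i+r+1)/2\ge i+1/2$ for it. By \eqref{eq:H} and \eqref{eq:saving}, every other index contributes $O(V_r^{(1-\theta)/2})$.

\emph{Martingale terms.} These are bounded multiples of
\[
\td_1^{\,b}\sum_{l\in J}k_l^{(b-w)/2}\big(\xi_l^a-E[\xi_l^a\mid\cF_l]\big),\qquad w\ge\max(1,r-2),
\]
and we apply Lemma \ref{lem:martingale}(ii) to each.

If $b\ge1$, then $\sum_Jk_l^{b-w}\le V_1^{b-1}V_2$. The term is at most $C(1+\log V_1)^C\sqrt{V_2/V_1}\sqrt{\log K}$, which is $O(\sqrt{\log K})$ by \eqref{eq:saving}.

If $b=0$ and $w\ge r-1$, the term is $O(\sqrt{V_{r+1}\log(K+V_{r+1})})$. By \eqref{eq:saving}, this is within the stated error.

The terms with $b=0$ and $w=r-2\ge1$ add up to $M_r'/(r!\sigma^r)$ once $\tk_2$ is replaced by $\sigma^2$. The replacement costs $O(|\td_2|\sqrt{V_r\log(K+V_r)})$. This is within the stated error, since $\td_2^{\,2}\le C(\log V_2)/V_2\le C(\log V_r)/V_r$.
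\end{proof}

Generations with at most $K$ progenitors are handled by the usual combination of Hellinger affinities and a net (compare \cite{WS}). Put $h_k^2(q)=1-\sum_z\sqrt{q^{*k}(z)p^{*k}(z)}$.

\begin{lem}\label{lem:small}
\begin{enumerate}
\item[(i)] For $2\le j\le d$, $k\geq1$ and $q\in\cP$, we have $h_k^2(q)\ge ck^{2-j}(\kappa_j(q)-\kappa_j)^2$.
\item[(ii)] A.s., for every $n_0$ there is $C(n_0)<\infty$ such that
\[
\sum_{n_0\le l<n,\ k_l\le K}\big(\lambda_l(q)+h^2_{k_l}(q)\big)\le c_d\log K+C(n_0)
\]
for all $q\in\cP$ and all $n$, $K$ with $\sum_{l<n,\,k_l\le K}k_l\le K^d$. Here $c_d$ depends only on $d$.
\item[(iii)] A.s., for every $A>0$ and all large $n_0$, we have $L_{n_0}(q)\le C(n_0)+A\log\alpha(q)$ for all $q\in\cP$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) If $\sqrt k|\kappa_1(q)-m|$ exceeds a large constant, Chebyshev's inequality gives $h_k^2(q)\ge c$, which suffices. Otherwise $(z-km)/\sqrt k$ has bounded moments under both $q^{*k}$ and $p^{*k}$. By the Cauchy--Schwarz inequality, its moments under the two distributions differ by $O(h_k(q))$. So do its $j$-th cumulants, whose difference is $k^{1-j/2}(\kappa_j(q)-\kappa_j)$.

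(ii) For fixed $q$ and $K$, the exponential of $\sum(\lambda_l(q)/2+h_{k_l}^2(q))$, taken over the indicated $l$, is a non-negative supermartingale in $n$. Let $q^\sharp\in\cP$ be proportional to $(\lceil K^dq_i\rceil)_i$. There are at most $N_K=(K^d+1)^{d+1}$ such distributions. By the maximal inequality, with probability at least $1-1/K$ all their supermartingales stay below $KN_K$. The Borel--Cantelli lemma then gives the stated bound for $\sum(\lambda_l(q^\sharp)+2h_{k_l}^2(q^\sharp))$.

Since $q\le(1+(d+1)K^{-d})q^\sharp$ coordinatewise,
\[
\lambda_l(q)\le\lambda_l(q^\sharp)+Ck_lK^{-d},\qquad h_{k_l}^2(q)\le2h^2_{k_l}(q^\sharp)+Ck_lK^{-d}.
\]
The error terms sum to $O(1)$.

(iii) For each $a$ and each $2\le b\le d$, the event $Z_{l+1}\not\equiv ak_l\pmod b$ has conditional probability at least $\alpha(p)$. It therefore occurs infinitely often. When it occurs, $q^{*k_l}(Z_{l+1})\le k_l\,q(\Z\setminus(a+b\Z))$. Take $n_0$ so large that each of these finitely many types of event has occurred at least $A$ times.
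\end{proof}

\begin{lem}\label{lem:variance}
A.s., $\liminf_n\widehat\sigma_n>0$.
\end{lem}

\begin{proof}
By Lemma \ref{lem:small}(iii), $\alpha(\hp)>0$ for large $n$, and hence $\widehat\sigma_n>0$. Let $q\in\cP$ have standard deviation $\varsigma>0$. The Kolmogorov--Rogozin inequality (see \citet[Chapter~III]{Petrov}) gives
\begin{equation}\label{eq:KR}
\sqrt k\,q^{*k}(z)\le C\big(1-\max_iq_i\big)^{-1/2}\le C/\varsigma.
\end{equation}
If $|z-k\kappa_1(q)|\ge\epsilon\sqrt k$, we also have $\sqrt k\,q^{*k}(z)\le C\varsigma/\epsilon^2$. For $k=1$, this follows from Chebyshev's inequality. For $k\ge2$, split the sum into two nearly equal halves. One half must deviate from its mean by $\epsilon\sqrt k/2$. Apply Chebyshev's inequality to that half, and \eqref{eq:KR} to the other.

Choose $\epsilon$ and $k_*$ such that $P[|\xi_l|>2\epsilon\mid\cF_l]$ is at least $3/4$ when $k_l>k_*$, and is bounded away from zero when $k_l\le k_*$. Put
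\[
S_l=\mathbf 1_{\{|\xi_l|>2\epsilon\}}-\mathbf 1_{\{|\xi_l|\le2\epsilon,\ k_l>k_*\}}.
\]
By the martingale strong law, $\sum_{l<n}S_l\ge cn$ for large $n$. By Lemma \ref{lem:martingale}(i), $|u_l-\xi_l|\le\epsilon$ for all but $O(\log n)$ indices $l<n$. Thus, if $\widehat\sigma_n\le1$ and $n$ is large, the two bounds above give
\[
\sum_{l<n}\log\big(\sqrt{k_l}\,\hp^{\,*k_l}(Z_{l+1})\big)\le Cn-cn\log(1/\widehat\sigma_n).
\]

Now let $\pi_k$ be the distribution on $\Z$ proportional to $e^{-|z-km|/\sqrt k}$. The product of the ratios $\pi_{k_l}(Z_{l+1})/p^{*k_l}(Z_{l+1})$ is a non-negative supermartingale, and so is a.s.\ bounded. Therefore
\[
\sum_{l<n}\log\big(\sqrt{k_l}\,p^{*k_l}(Z_{l+1})\big)\ge-Cn-\sum_{l<n}|\xi_l|\ge-Cn.
\]
Since $L_n(\hp)\ge0$, the result follows.
\end{proof}

\section*{Appendix B. Proofs of Theorem \ref{thm:consistency} and Proposition \ref{prop:converse}}

Take $s_0=d+1$. We prove by induction on $j\le d$ that, a.s.\ for large $n$,
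\begin{equation}\label{eq:rate}
I_j\delta_j^2\le C\log(2+I_j),
\end{equation}
whether or not $I_j$ diverges. This implies the theorem. The case $j=1$ is Lemma \ref{lem:martingale}(i). Since $\delta_j$ is bounded and $I_j'\le I_j$, inequality \eqref{eq:rate} implies \eqref{eq:H} for $\delta_j$ and every $K$.

Let $j\ge2$. We shall compare $\hp$ with a distribution $q'$ that is very close to $p$ but shares the most accurately estimated moments of $\hp$. Fix $n_0$, and a large constant $K_1\ge\max_{l<n_0}k_l$. Constants written as $C$ do not depend on these two choices.

\emph{Step 1: the threshold.} Put $x=K_1(2+I_j)/\alpha(\hp)$. Let $K^{(0)}$ be the least power of two exceeding $x^3$, and let $K^{(t+1)}=(K^{(t)})^{9d}$. The least index $i$ with $I_i^3\le K^{(t)}$ is at most $j$, and is non-increasing in $t$. It therefore takes the same value $i_0$ at $t$ and at $t+1$, for some $t\le d$. With $K=K^{(t)}$,
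\begin{equation}\label{eq:gap}
x^3\le K\le x^C,\qquad I_{i_0}\le K^{1/3},\qquad I_i>K^{3d}\quad(i<i_0).
\end{equation}
In particular $I'_{i_0+1/2}\le K^{-1/2}I_{i_0}\le1$, so that $(n,K)$ is admissible. Moreover, $\sum_{l<n,\,k_l\le K}k_l\le K^{j-1}I_j\le K^d$.

\emph{Step 2: generations with $k_l\le K$.} By the induction hypothesis and \eqref{eq:gap}, $|\delta_i|\le CK^{-d}$ for $i<i_0$. By \eqref{eq:hoffman}, there is $q'\in\cP$ that has the same moments of order less than $i_0$ as $\hp$, and satisfies $|q'-p|\le CK^{-d}$. Then $q'\ge(1-CK^{-d})p$ coordinatewise, and so $\sum_{l<n,\,k_l\le K}\lambda_l(q')\ge-C$. Lemma \ref{lem:small}(i) and (ii) now give
\begin{equation}\label{eq:smallpart}
\sum_{l<n,\ k_l\le K}\big(\lambda_l(\hp)-\lambda_l(q')\big)\le L_{n_0}(\hp)-c(I_j-I_j')\delta_j^2+C\log K+C(n_0).
\end{equation}

\emph{Step 3: generations with $k_l>K$.} We claim that
\begin{equation}\label{eq:largepart}
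\Gamma=\sum_{l\in J}\big(\lambda_l(\hp)-\lambda_l(q')\big)\le-cI_j'\delta_j^2+C\log K.
\end{equation}
If $i_0=1$, then $J$ is empty and there is nothing to prove. Let $i_0\ge2$. Since $I_j'\le1$ when $j>i_0$, it suffices to prove the claim with $i_0$ in place of $j$. By Lemma \ref{lem:variance} and the choice of $K$, formula \eqref{eq:large} applies to both $\hp$ and $q'$.

Suppose that $i_0=2$. Then $n\le K^{1/3}$, so both terms $\Psi$ are $O(nK^{-1/2}(\log K)^C)=O(1)$. Lemma \ref{lem:martingale}(i) and (ii) and the Cauchy--Schwarz inequality give
\[
\sum_{l\in J}u_l^2=I_2'\sigma^2+O\big(\sqrt{I_2'\log K}+\log K\big).
\]
Since $\kappa_2(q')=\sigma^2+O(K^{-d})$, we obtain
\[
\Gamma=-\frac{I_2'}2\Big(\log\frac{\widehat\sigma_n^2}{\sigma^2}+\frac{\sigma^2}{\widehat\sigma_n^2}-1\Big)+O\big(|\delta_2|\sqrt{I_2'\log K}+\log K\big).
\]
The expression in the large parentheses is at least $c\delta_2^2$, and the claim follows.

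Suppose that $i_0\ge3$. The Gaussian terms in \eqref{eq:large} cancel, so $\Gamma=\Psi(\kappa(\hp))-\Psi(\kappa(q'))+O(1)$. Consider the segment $\tk=(1-t)\kappa(q')+t\kappa(\hp)$, $0\le t\le1$. Its coordinates of index less than $i_0$ are constant. Condition \eqref{eq:H} holds for $i<i_0$ by induction, and for $i>i_0$ because $V_i\le3$. The index $i_0$ is a permitted exception whenever $r\ge i_0$. By Lemmas \ref{lem:score} and \ref{lem:martingale}(ii), $\partial_r\Psi=O(\sqrt{\log K})$ for $r>i_0$, and
\[
\partial_{i_0}\Psi=-\frac{t\,I'_{i_0}\delta_{i_0}}{i_0!\,\widehat\sigma_n^{2i_0}}+O\big(\sqrt{V_{i_0}\log K}\big).
\]
Integration along the segment gives
\[
\Gamma\le-cI'_{i_0}\delta_{i_0}^2+C|\delta_{i_0}|\sqrt{V_{i_0}\log K}+C\sqrt{\log K},
\]
and the claim follows again.

\emph{Step 4: conclusion.} We have $L_n(\hp)\ge L_n(q')$. Add \eqref{eq:smallpart} and \eqref{eq:largepart}, and use $K\le x^C$. This yields
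\begin{equation}\label{eq:master}
cI_j\delta_j^2\le L_{n_0}(\hp)+C_1\log(2+I_j)-C_1\log\alpha(\hp)+C(n_0),
\end{equation}
where $C_1$ does not depend on $n_0$. Choose $n_0$ from Lemma \ref{lem:small}(iii) with $A=C_1+1$. Then
\begin{equation}\label{eq:alpha}
cI_j\delta_j^2-\log\alpha(\hp)\le C_1\log(2+I_j)+C(n_0).
\end{equation}
This proves \eqref{eq:rate}, and with it Theorem \ref{thm:consistency}. \qed

\medskip
We record one more consequence. A.s.,
\begin{equation}\label{eq:interior}
\liminf_n\alpha(\hp)>0,\qquad\liminf_n\lambda_l(\hp)>-\infty\quad\text{for each }l.
\end{equation}
If $I_{d,\infty}=\infty$, this holds because $\hp\to p$. Otherwise it follows from \eqref{eq:alpha} and \eqref{eq:master} with $j=d$ and $n_0>l$, since each $\lambda_l$ is bounded above on $\cP$.

\medskip
\noindent\emph{Proof of Proposition \ref{prop:converse}.} Put $u=(z-km)/\sqrt k$. The polynomials $R_w$ of $p$ and $q$ agree for $w<j-2$. By Lemma \ref{lem:edgeworth},
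\[
|\log(q^{*k}(z)/p^{*k}(z))|\le Ck^{1-j/2}(1+|u|)^C
\]
for large $k$ and $|u|\le B\sqrt{\log k}$. If $B$ is large, Hoeffding's inequality shows that the remaining $z$ have probability $O(k^{2-j})$ under both distributions. Hence $h_k^2(q)\le Ck^{2-j}$.

The two laws of the sample are equivalent on each $\cF_l$. The Kabanov--Liptser--Shiryaev theorem (see \citet[Section~VII.6]{Shiryaev}) states that such laws are equivalent on the event where the conditional squared Hellinger distances are summable. That event is $\{\sum_lh^2_{\phi_l}(q)<\infty\}$, and it contains $\{I_{j,\infty}<\infty\}$. \qed

\section*{Appendix C. Proof of Theorem \ref{thm:expansion}}

(i) Work on a path in $\mathcal G_j$. Choose an integer $s_0>d$ with $I_{s_0,\infty}<\infty$. Fix $K$ so large that $(n,K)$ is admissible for all $n$, and that \eqref{eq:large} applies to $\hp$ for large $n$. Only finitely many generations have $k_l\le K$. By \eqref{eq:interior}, their scores at $\hp$ are bounded, and the last assertion of Lemma \ref{lem:edgeworth} applies to the other generations. Thus, for $2\le r\le d$,
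\begin{equation}\label{eq:score}
\partial_rL_n(\hp)=\mathbf 1_{\{r=2\}}\sum_{l<n}\frac{u_l^2-\widehat\sigma_n^2}{2\widehat\sigma_n^4}+\partial_r\Psi(\kappa(\hp))+O(1).
\end{equation}
By \eqref{eq:rate}, Lemma \ref{lem:score} applies for every $r$. For $r>\nu$, the quantity $V_r$ is bounded, and so $\partial_rL_n(\hp)=O(1)$.

The same bound holds for $2\le r\le\nu$, although $\hp$ may lie on the boundary of $\cP$. Since $p$ has more than $\nu$ atoms, the vector of its first $\nu$ moments is interior to the set of such vectors for $\cP$. Hence, for large $n$, there are two distributions in $\cP$ whose moments of order less than $r$ equal those of $\hp$, and whose $r$-th moments differ from that of $\hp$ by $c$ and by $-c$. Consider the segments from $\hp$ to these distributions. Along them, the cumulants of order less than $r$ are constant, the $r$-th has derivative $\pm c$, and the others have bounded derivatives. The derivative of $L_n$ at $\hp$ along either segment is non-positive. Therefore
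\[
|\partial_rL_n(\hp)|\le C\sum_{i=r+1}^d|\partial_iL_n(\hp)|,
\]
and downward induction on $r$ gives the bound.

For $j\ge3$, formula \eqref{eq:score} and Lemma \ref{lem:score} now give
\[
I_j\delta_j\,\widehat\sigma_n^{-2j}=\sigma^{-j}M_j+O(I_j^{1/2-\eta}).
\]
Here $M_j=O(\sqrt{I_j\log I_j})$ and $\delta_2=O(\sqrt{(\log I_j)/I_j})$, so (i) follows.

For $j=2$, they give $n\widehat\sigma_n^2=\sum_{l<n}u_l^2+O(n^{1/2-\eta})$. By Lemma \ref{lem:martingale}(i),
\[
\sum_{l<n}u_l^2=\sum_{l<n}\xi_l^2-I_1\delta_1^2=n\sigma^2+\sigma^2M_2+O(\log n),
\]
and (i) follows in this case too.

(ii) On $\mathcal G$ we have $k_l\to\infty$, so the conditional moments of $\xi_l/\sigma$ tend to the standard normal ones. The predictable variance of $M_j$ is therefore asymptotic to $j!\,I_j$. The conditional eighth moment of the $l$-th increment is at most $Ck_l^{2-j}$. Truncate this increment at $(1+I_{j,l+1})^{1/3}$ and recentre it. Since $\sum_lk_l^{2-j}(1+I_{j,l+1})^{-2}\le1$, this changes the martingale and its predictable variance by $O(1)$. The truncated increments are $o(\sqrt{I_j/\log\log I_j})$, with a predictable bound. The martingale law of the iterated logarithm of \cite{Stout} thus applies, and (i) gives (ii).

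(iii) Return to the original numbering of the generations. Stop $M_j$ at time $n$, or just before $I_j$ exceeds $2b_n$ if that happens first, and call the result $M$. Let $\Pi_n$ be the product of the conditional characteristic functions of its increments at $t/\sqrt{b_n}$. By the moment bounds above, $|\Pi_n|$ is uniformly bounded away from zero for large $n$, and $\Pi_n\to e^{-j!t^2/2}$ on $\mathcal E$.

The variable $e^{\mathrm itM/\sqrt{b_n}}/\Pi_n$ is the final value of a bounded martingale. Its integral over an event in a fixed $\cF_l$ therefore tends to the probability of that event. By approximation, the same holds for $\mathcal E$. Hence $M_{j,n}/\sqrt{b_n}\xrightarrow{d}N(0,j!)$ given $\mathcal E$, and (i) completes the proof. \qed

\section*{Appendix D. Proof of Theorem \ref{thm:limit}}

Put $F_\epsilon=\{q\in F:\alpha(q)\ge\epsilon\}$ for $\epsilon>0$.

\emph{Step 1: limit points maximize $\Lambda$.} We work a.s.\ on $\cD$. By Lemmas \ref{lem:edgeworth} and \ref{lem:martingale}(iii), for large $l$ the function $\lambda_l$ and its first derivatives along $F$ are $O(k_l^{-1/3})$, uniformly on $F_\epsilon$. These bounds are summable. Hence $\Lambda$ exists on $F_\epsilon$, and is a continuous function into $[-\infty,\infty)$ there. If $\alpha(q)=0$, then $\Lambda(q)=-\infty$ by Lemma \ref{lem:small}(iii).

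Let $\hp\to q^*$ along a subsequence. By Theorem \ref{thm:consistency} and \eqref{eq:interior}, $q^*$ belongs to some $F_\epsilon$. Let $q\in F$ satisfy $\Lambda(q)>-\infty$. By \eqref{eq:hoffman}, there are $q_n\in\cP$ that tend to $q$ and have the same mean and variance as $\hp$. The same two lemmas give $|\lambda_l(\hp)-\lambda_l(q_n)|\le Ck_l^{-1/3}$ for $n_0\le l<n$, if $n_0$ is large. Hence
\[
L_{n_0}(\hp)\ge L_{n_0}(q_n)-C\sum_{l\ge n_0}k_l^{-1/3}.
\]
Letting $n$, and then $n_0$, tend to infinity gives $\Lambda(q^*)\ge\Lambda(q)$.

For (i), it remains to exclude ties. Two maximizers might differ only in a high cumulant, whose effect on $\lambda_l$ is far smaller than that of the third. We therefore resample finitely many generation sizes, at several scales, and show that the effects of all orders are jointly spread out.

\emph{Step 2: the effect of one generation size.} Put $x_l=\xi_l$. If the control is random, put $y_l=(\phi_{l+1}-\tau k_l)/\sqrt{k_l}$ and $\bar\lambda_l=\lambda_l$. If it is deterministic, so that $\phi_0(z)=\mu z$, put $y_l=(Z_{l+2}-m\tau k_l)/\sqrt{k_l}$ and $\bar\lambda_l=\lambda_l+\lambda_{l+1}$. In the second case,
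\[
k_{l+1}=k_l(\tau+\mu x_lk_l^{-1/2}),\qquad\xi_{l+1}=(y_l-\tau x_l)(\tau+\mu x_lk_l^{-1/2})^{-1/2}.
\]
In both cases $\bar\lambda_l$ collects the terms of $\Lambda$ that depend on $Z_{l+1}$. Given $\cF_l$, the pair $(x_l,y_l)$ is a normalized sum of $k_l$ i.i.d.\ centred vectors with a non-singular covariance matrix.

Now take $W=d-2$ in Lemma \ref{lem:edgeworth}. There are an integer $a_0\ge d$ and polynomials $c_{wab}$ on $F$ such that
\begin{equation}\label{eq:block}
\bar\lambda_l(q)=\sum_{w=1}^W\sum_{a,b=0}^{a_0}c_{wab}(q)\,k_l^{-w/2}x_l^ay_l^b+O\big(k_l^{-(W+1)/2}\big),
\end{equation}
uniformly for $q\in F_\epsilon$ and bounded $x_l$, $y_l$. The expansion may be differentiated once along $F$. For $3\le j\le d$, write $c_j=c_{j-2,j,0}$. By \eqref{eq:top},
\begin{equation}\label{eq:triangular}
c_j(q)=\frac{\rho_j}{j!\,\sigma^{2j}}\kappa_j(q)+\text{a polynomial in }\kappa_3(q),\ldots,\kappa_{j-1}(q).
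\end{equation}
Here $\rho_j=1$ for a random control, and $\rho_j=1+(-1)^j\tau$ for a deterministic one. In either case $\rho_j\ne0$.

\emph{Step 3: blocks.} Let $D$ be the number of triples $(w,a,b)$ in \eqref{eq:block} with $a\ge1$. These triples index the coordinates of $\R^D$. Let $g$ be a large integer, $\beta=\tau^{-g/2}$ and $T=W(W+1)$. For $W\le t<T$, block $t$ consists of the generations $l=tg+2i$, $0\le i<D$. Define
\[
\bv_t=\Big(\sum_{l\text{ in block }t}k_l^{-w/2}x_l^ay_l^b\Big)_{w,a,b},\qquad\bv=\sum_{t=W}^{T-1}\bv_t,
\]
and the boxes $B_t=\{v\in\R^D:|v_{wab}|\le\beta^{tw}\text{ for all }w,a,b\}$.

Let $\cH$ be generated by the whole infinite sample except the variables $Z_{l+1}$ with $l$ in a block. For a deterministic control, the corresponding $\phi_{l+1}$ are excluded too. For $l$ in a block, $k_l$ and $y_l$ are $\cH$-measurable. By the Markov property, the excluded variables $Z_{l+1}$ are conditionally independent given $\cH$.

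Regard the rescaled vector $(\beta^{-tw}(\bv_t)_{wab})$ as a polynomial map $\Theta_t$ of the $D$ variables $x_l$ of block $t$. Call the block \emph{$R$-regular} if:
\begin{enumerate}
\item[(a)] $R^{-1}\le k_l\tau^{-l}\le R$ and $|x_l|,|y_l|\le R$ for each of its generations;
\item[(b)] the conditional probability, given $\cH$, of the observed value of each of its variables $Z_{l+1}$ is at most $Rk_l^{-1/2}$;
\item[(c)] the Jacobian of $\Theta_t$ at the observed point is at least $R^{-1}$ in absolute value.
\end{enumerate}
Let $\mathcal R$ be the event that all the blocks are $R$-regular. We claim that
\begin{equation}\label{eq:regular}
\lim_{R\to\infty}\limsup_{g\to\infty}P[\cD\setminus\mathcal R]=0.\end{equation}
There are finitely many blocks, and the claim is clear for (a).

For (b), use Bayes' formula. The numerator is $p^{*k_l}(Z_{l+1})$ times the probability of the observed $y_l$ given $k_l$ and $Z_{l+1}$. When $x_l$ is bounded, both factors are $O(k_l^{-1/2})$ by the Kolmogorov--Rogozin inequality. The denominator is the probability of the observed $y_l$ given $k_l$. A bounded $y_l$ has only $O(\sqrt{k_l})$ possible values. So the probability that $y_l$ is bounded and the denominator is less than $\epsilon_1k_l^{-1/2}$ is $O(\epsilon_1)$.

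For (c), recall that $k_l\tau^{-l}$ has a positive limit on $\cD$. Up to a power of that limit and a term tending to zero in probability, the Jacobian equals
\[
\det\big(a\,\tau^{-wi}x_{tg+2i}^{\,a-1}\,y_{tg+2i}^{\,b}\big)_{(w,a,b),\,i}.
\]
This polynomial is not identically zero. To see this, split the indices $i$ into groups of size $W$, one group for each pair $(a,b)$. Consider the monomial in which each index carries the exponents $(a-1,b)$ of its group. Its coefficient is a non-zero multiple of a product of Vandermonde determinants in the distinct numbers $\tau^{-i}$. Given $\cD$, the pairs $(x_l,y_l)$ of a block converge in distribution to independent non-singular normal vectors. A non-zero polynomial in such vectors has no atom at zero. This proves \eqref{eq:regular}.

\emph{Step 4: anti-concentration.} Fix $R$. From here to the end of Step 5, the constants are deterministic and do not depend on $g$. On an $R$-regular block, $\bv_t\in CB_t$. We claim that, for any fixed $C_0$ and all $v\in\R^D$,
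\begin{equation}\label{eq:onescale}
P[\text{block $t$ is $R$-regular},\ \bv_t\in v+C_0B_{t+1}\mid\cH]\le C\,\frac{\vol B_{t+1}}{\vol B_t}.
\end{equation}
After rescaling, the target box has sides of order $\beta^w\ge\beta^W$. The vector $(x_l)$ lies on a lattice whose mesh is of order $\beta^t\le\beta^W$. By (b), each lattice point counted in \eqref{eq:onescale} has conditional probability at most $C$ times the volume of its cell. By (a) and (c), for large $g$, the map $\Theta_t$ sends these cells into a bounded dilate of the target box, and its Jacobian on them is at least $1/(2R)$ in absolute value. By B\'ezout's theorem, each point has a bounded number of preimages with non-zero Jacobian. The change of variables formula then bounds the total volume of the cells, and gives \eqref{eq:onescale}.

On $\mathcal R$, the relation $\bv\in v+B_T$ implies that $\bv_t\in v-\sum_{s<t}\bv_s+CB_{t+1}$ for every $t$. The blocks are conditionally independent. Applying \eqref{eq:onescale} to them in turn, we find
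\begin{equation}\label{eq:allscales}
P[\mathcal R,\ \bv\in v+B_T\mid\cH]\le C\,\frac{\vol B_T}{\vol B_W}.
\end{equation}

Let $\Phi$ be an $\cH$-measurable function on $\R^D$ that is $C$-Lipschitz, and is monotone in one coordinate with slope at least $c$ in absolute value. Tile $\R^D$ by translates of $B_T$, whose sides are at most $2\beta^T$. The tiles that meet $CB_W\cap\{|\Phi|\le C\beta^T\}$ are contained in a set of the same form with larger constants. In the monotone coordinate, the sections of that set have length $O(\beta^T)$, whereas every side of $B_W$ is at least $\beta^{W^2}$. The set therefore has volume at most $C\beta^W\vol B_W$. Summing \eqref{eq:allscales} over these tiles gives
\begin{equation}\label{eq:anti}
P[\mathcal R,\ |\Phi(\bv)|\le C\beta^T]\le C\beta^W\longrightarrow0\qquad(g\to\infty).
\end{equation}

\emph{Step 5: proof of (i) and (ii).} Let $\mathbf c(q)=(c_{wab}(q))_{a\ge1}$. By \eqref{eq:block}, on $\cD\cap\mathcal R$,
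\begin{equation}\label{eq:split}
\Lambda(q)=\Lambda_0(q)+\langle\bv,\mathbf c(q)\rangle+O(\beta^T),
\end{equation}
uniformly on $F_\epsilon$, with the same bound for the first derivatives of the remainder. The $\cH$-measurable function $\Lambda_0$ collects the terms of $\Lambda$ that do not involve the excluded variables, together with the terms of \eqref{eq:block} with $a=0$.

By \eqref{eq:triangular}, the functions $c_3,\ldots,c_d$ separate the points of $F$. If $\Lambda$ has two maximizers, there are thus an index $j$ and rational numbers $\epsilon>0$, $r_1<r_2$ such that $\Lambda$ has equal finite maxima on
\[
U_1=\{q\in F_\epsilon:c_j(q)\le r_1\}\quad\text{and}\quad U_2=\{q\in F_\epsilon:c_j(q)\ge r_2\}.
\]
Fix these parameters, and let $\mathcal T\subseteq\cD$ be this event. Define
\[
\Phi(v)=\max_{U_2}\big(\Lambda_0+\langle v,\mathbf c\rangle\big)-\max_{U_1}\big(\Lambda_0+\langle v,\mathbf c\rangle\big)
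\]
on the $\cH$-measurable event that both maxima are finite. This function is Lipschitz, and increases with slope at least $r_2-r_1$ in the coordinate $(j-2,j,0)$. By \eqref{eq:split}, $|\Phi(\bv)|\le C\beta^T$ on $\mathcal T\cap\mathcal R$. The event $\mathcal T$ does not depend on $g$ or $R$, so \eqref{eq:anti} and \eqref{eq:regular} give $P[\mathcal T]=0$. There are countably many choices of the parameters. Hence the maximizer is a.s.\ unique, and Step 1 gives (i).

Now let $q\in F$ have at least four atoms. We may assume that $\alpha(q)>0$, because otherwise $\Lambda(q)=-\infty$. Some non-zero signed measure on four of its atoms annihilates all quadratic polynomials. Thus $q$ is an inner point of a segment contained in some $F_\epsilon$. Let $\partial$ denote the derivative at $q$ along this segment. On $\{p_\infty=q\}$, the function $\Lambda$ is finite near $q$, and $\partial\Lambda=0$. Put $\Phi(v)=\partial\Lambda_0+\langle v,\partial\mathbf c\rangle$. For the least $j$ with $\partial\kappa_j\ne0$, formula \eqref{eq:triangular} gives $\partial c_j\ne0$. So \eqref{eq:anti} applies to $\Phi$, and the preceding argument proves (ii).

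\emph{Step 6: proof of (iii).} If $q\in F$ has four atoms, the signed measure just used changes its third moment in either direction. Every minimizer of the third moment therefore has at most three atoms. The average of two minimizers is a minimizer, so both are carried by the same three points. They have the same mean and variance, and hence they coincide. The same argument applies to maximizers.

If all the elements of $F$ are aperiodic, then $F=F_\epsilon$ for some $\epsilon>0$, by compactness. Let $Z_0\to\infty$. By Doob's inequality, $\sup_l|\phi_l/(\mu Z_0\tau^l)-1|\to0$ in probability. By Hoeffding's inequality, with probability tending to one, $|\xi_l|\le d\sqrt{\log\phi_l}$ for all $l$. Lemma \ref{lem:edgeworth} with $W=1$ then gives, uniformly on $F$,
\[
\sqrt{\phi_0}\,\Lambda(q)=\frac{\kappa_3(q)-\kappa_3}{6\sigma^3}\sum_{l\ge0}\sqrt{\frac{\phi_0}{\phi_l}}\,H_3(\xi_l/\sigma)+o_P(1).
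\]
Apply the central limit theorem to the initial terms of the series, and the conditional moment bounds to its geometrically weighted tail. The series converges in distribution to $\sum_l\tau^{-l/2}H_3(N_l)$, where the $N_l$ are independent standard normal variables. This limit is symmetric and has no atoms. Consequently $\kappa_3(p_\infty)$ approaches its maximum over $F$ with limiting probability $1/2$, and its minimum with limiting probability $1/2$. Since $F$ is compact and the extremizers are unique, (iii) follows. \qed

\end{document}
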